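# A Single Contraction for a Thermo-Elasto-Viscoplastic Contact Problem with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bensebaa and Lebri proved that a quasistatic contact problem for a thermo-elasto-viscoplastic body, with normal damped response and Coulomb friction, has a unique weak solution. Their theorem assumes Lipschitz constitutive and contact functions, a strongly monotone viscosity and a smallness condition on the contact law. We give a shorter proof, with the same assumptions, smallness threshold and regularity. The velocity and the non-viscous part of the stress are found together as the fixed point of one contraction. Evaluating this map requires only a proximal step and the solution of a linear heat equation. No existence theorem for quasivariational inequalities, nested fixed point argument or Gronwall inequality is used. The convergence result for uniform perturbations of the elasticity and contact functions follows from the same contraction.

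**Keywords:** *thermo-elasto-viscoplastic material; normal damped response; Coulomb's friction; weak solution; proximal map; fixed point.*

**Mathematics Subject Classification (2010):** 74M10, 74M15, 74F05, 49J40, 47H10.

## 1 Introduction

A body sliding on a lubricated foundation may deform irreversibly and heat up, and both effects change the forces at the contact. Bensebaa and Lebri [2] described this process by coupling a quasivariational inequality for the velocity, an integral equation for the stress and a heat equation. Their main result, [2, Theorem 4.1], states that this system is uniquely solvable for Lipschitz laws and a strongly monotone viscosity, under a smallness condition on the contact law. The aim of this paper is a simpler proof of that theorem.

The proof in [2] starts from an abstract existence theorem for evolutionary quasivariational inequalities, see [6, 14]. It adds a fixed point argument for the stress, another for the coupled system, and two applications of Gronwall's inequality. A more economical route for such models is the theory of history-dependent inequalities of Sofonea and Matei [13]; see [10] for viscoplastic materials and [4] for thermal effects. That route still has two levels: a nonlinear stationary inequality is solved at each time, and its solution is then inserted in a fixed point argument in time. The same is true of the closest arguments known to us. Adly and Sofonea [1] use a fixed point in a product space, with a map that requires the solution of a variational inequality. Szafraniec [15, Section 2], for an inequality without a solution-dependent friction bound, uses a proximal contraction for the stationary problem and a second contraction for the memory.

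Our observation is that none of the intermediate nonlinear problems needs to be solved. We apply only one proximal step to the inequality, and we evaluate the right-hand side of the stress equation only once. The first operation contracts the velocity under the smallness condition of [2]. The second has an arbitrarily small Lipschitz constant in an exponentially weighted norm. One application of Banach's theorem therefore gives all the unknowns, together with their continuity in time.

The individual tools are classical. The proximal map is due to Moreau [8], and the use of a small explicit step for variational inequalities goes back to Lions and Stampacchia [7]. Contraction properties of proximal maps for stationary problems with a bifunction were studied by Hai [5], see also [9]. The weighted norm is Bielecki's [3], and maps that combine a contraction with a memory term are treated in [12]. The splitting of the stress and the temperature estimate (16) appear in [2]; the estimate is proved again below. Our contribution is the combination of these tools in a single map.

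Section 2 contains the notation and the two classical results that we quote. Section 3 recalls the model and its assumptions. The existence and uniqueness theorem is proved in Section 4, and Section 5 deduces the convergence theorem of [2].

## 2 Notation and Preliminaries

Let $T>0$ and let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with outer unit normal $\nu$. Its boundary is the union of disjoint measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, with $\operatorname{meas}\Gamma_1>0$. We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $\|\cdot\|$ for the Euclidean norms and $\varepsilon(v)$ for the symmetric gradient. On the boundary, $v_\nu=v\cdot\nu$ and $v_\tau=v-v_\nu\nu$. Repeated indices are summed. We use the spaces

$$
H=L^2(\Omega)^d,\qquad \mathcal H=L^2(\Omega;\mathbb S^d),\qquad \mathcal H_1=\{\sigma\in\mathcal H:\operatorname{Div}\sigma\in H\},
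$$

$$
V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1\},\qquad E=\{\omega\in H^1(\Omega):\omega=0\text{ on }\Gamma_1\cup\Gamma_2\}.
$$

The space $\mathcal H_1$ carries the graph norm and $E$ the $H^1$ norm. We identify $E\subset L^2(\Omega)\subset E'$ and denote the duality pairing by $\langle\cdot,\cdot\rangle$.

By Korn's inequality, $V$ is a Hilbert space for $(u,v)_V=(\varepsilon(u),\varepsilon(v))_{\mathcal H}$. Thus $\varepsilon:V\to\mathcal H$ is an isometry, and its adjoint $\varepsilon^*:\mathcal H\to V$ has norm at most one. The trace theorem gives $c_0=c_0(\Omega,\Gamma_1,\Gamma_3)>0$ such that

$$
\|v\|_{L^2(\Gamma_3)^d}\le c_0\|v\|_V\qquad\forall v\in V. \tag{1}
$$

The first result that we quote is the existence of the proximal point [8].

**Theorem 2.1** *Let $\varphi:V\to\mathbb R$ be convex and continuous, and let $z\in V$. There is exactly one $y\in V$ such that*

$$
(y-z,v-y)_V+\varphi(v)-\varphi(y)\ge0\qquad\forall v\in V, \tag{2}
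$$

*namely the minimizer of $v\mapsto\frac12\|v-z\|_V^2+\varphi(v)$.*

The second is Lions' theorem on linear parabolic equations, see [11, Chapter III]. Put

$$
\mathcal W=W^{1,2}(0,T;E')\cap L^2(0,T;E)\cap C([0,T];L^2(\Omega)).
$$

**Theorem 2.2** *Let $K:E\to E'$ be linear and bounded, with $\langle K\omega,\omega\rangle\ge m_K\|\omega\|_E^2$ for some $m_K>0$. For $\ell\in L^2(0,T;E')$ and $\theta_0\in L^2(\Omega)$, there is exactly one $\theta\in\mathcal W$ with $\dot\theta+K\theta=\ell$ a.e. in $(0,T)$ and $\theta(0)=\theta_0$. Every $\theta\in\mathcal W$ satisfies*

$$
\|\theta(t)\|_{L^2(\Omega)}^2=\|\theta(0)\|_{L^2(\Omega)}^2+2\int_0^t\langle\dot\theta,\theta\rangle\,ds\qquad\forall t\in[0,T]. \tag{3}
$$

## 3 Mechanical and Variational Formulations

In the model of [2], the body is fixed on $\Gamma_1$, loaded on $\Gamma_2$ and in frictional contact on $\Gamma_3$.

**Problem P.** Find a displacement $u$, a stress $\sigma$ and a temperature $\theta$, with $u(0)=u_0$ and $\theta(0)=\theta_0$, such that for $t\in(0,T)$

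$$
\begin{aligned}
&\sigma=\mathcal A\varepsilon(\dot u)+\mathcal F\varepsilon(u)+\int_0^t\mathcal G\big(\sigma-\mathcal A\varepsilon(\dot u),\varepsilon(u)\big)\,ds-\mathcal M\theta&&\text{in }\Omega,\\
&\operatorname{Div}\sigma+f_0=0,\qquad \dot\theta-\operatorname{div}(k\nabla\theta)=q-\mathcal M\cdot\nabla\dot u&&\text{in }\Omega,\\
&u=0,\qquad\theta=0&&\text{on }\Gamma_1,\\
&\sigma\nu=f_2,\qquad\theta=0&&\text{on }\Gamma_2,\\
&-\sigma_\nu=p_\nu(\dot u_\nu),\qquad\|\sigma_\tau\|\le\mu p_\nu(\dot u_\nu),\qquad-\sigma_\tau\cdot\dot u_\tau=\mu p_\nu(\dot u_\nu)\|\dot u_\tau\|&&\text{on }\Gamma_3,\\
&-(k\nabla\theta)\cdot\nu=k_e(\theta-\theta_R)-h_\tau(\|\dot u_\tau\|)&&\text{on }\Gamma_3.
\end{aligned}
$$

Here $\sigma_\nu$ and $\sigma_\tau$ are the normal and tangential parts of $\sigma\nu$. The functions $\mathcal A,\mathcal F,\mathcal G$ describe viscosity, elasticity and viscoplasticity, $\mathcal M$ is the thermal expansion tensor, and $h_\tau$ is the heat produced by sliding.

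We make the assumptions (22)–(30) of [2].

**(A1)** The functions $\mathcal A,\mathcal F:\Omega\times\mathbb S^d\to\mathbb S^d$ and $\mathcal G:\Omega\times\mathbb S^d\times\mathbb S^d\to\mathbb S^d$ are measurable in $x$. For a.e. $x$ they are Lipschitz in each remaining argument, with constants $L_{\mathcal A},L_{\mathcal F},L_{\mathcal G}$. Moreover, $\mathcal A(\cdot,0),\mathcal F(\cdot,0),\mathcal G(\cdot,0,0)\in\mathcal H$.

**(A2)** There is $m_{\mathcal A}>0$ such that, for a.e. $x$ and all $\varepsilon_1,\varepsilon_2\in\mathbb S^d$,
$$(\mathcal A(x,\varepsilon_1)-\mathcal A(x,\varepsilon_2))\cdot(\varepsilon_1-\varepsilon_2)\ge m_{\mathcal A}\|\varepsilon_1-\varepsilon_2\|^2 .$$

**(A3)** The functions $p_\nu:\Gamma_3\times\mathbb R\to\mathbb R_+$ and $h_\tau:\Gamma_3\times\mathbb R_+\to\mathbb R_+$ are measurable in $x$. For a.e. $x$ they are Lipschitz in the second argument, with constants $L_\nu,L_h$. Moreover, $p_\nu(\cdot,0),h_\tau(\cdot,0)\in L^2(\Gamma_3)$.

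**(A4)** The coefficients $\mu,k_e\in L^\infty(\Gamma_3)$ are nonnegative. The tensors $\mathcal M=(m_{ij})$ and $k=(k_{ij})$ belong to $L^\infty(\Omega;\mathbb S^d)$, and there is $c_k>0$ with $k_{ij}\zeta_i\zeta_j\ge c_k\|\zeta\|^2$ a.e. for all $\zeta\in\mathbb R^d$.

**(A5)** The data satisfy $f_0\in C([0,T];H)$, $f_2\in C([0,T];L^2(\Gamma_2)^d)$, $q\in L^2(0,T;L^2(\Omega))$, $\theta_R\in L^2(0,T;L^2(\Gamma_3))$, $u_0\in V$ and $\theta_0\in E$.

In (A4) we have corrected two misprints of [2], where the ellipticity bound reads $c_k\zeta_i\zeta_j$ and the boundary coefficient $k_e$ is placed in $L^\infty(\Omega)$.

For $v,w\in V$ and $\psi,\omega\in E$, set

$$
\begin{aligned}
(f(t),v)_V&=\int_\Omega f_0(t)\cdot v\,dx+\int_{\Gamma_2}f_2(t)\cdot v\,da,\\
j(w,v)&=\int_{\Gamma_3}p_\nu(w_\nu)\,b(v)\,da,\qquad\text{where } b(v)=v_\nu+\mu\|v_\tau\|,\\
\langle K\psi,\omega\rangle&=\int_\Omega k\nabla\psi\cdot\nabla\omega\,dx+\int_{\Gamma_3}k_e\psi\omega\,da,\\
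\langle Rv,\omega\rangle&=\int_{\Gamma_3}h_\tau(\|v_\tau\|)\,\omega\,da-\int_\Omega m_{ij}\frac{\partial v_i}{\partial x_j}\,\omega\,dx,\\
\langle Q(t),\omega\rangle&=\int_{\Gamma_3}k_e\theta_R(t)\,\omega\,da+\int_\Omega q(t)\,\omega\,dx.
\end{aligned}
$$

By (A1), the functions $\mathcal A,\mathcal F,\mathcal G$ induce Lipschitz maps from $\mathcal H$ or $\mathcal H\times\mathcal H$ into $\mathcal H$, with the same constants. By the Cauchy–Schwarz and trace inequalities, $f\in C([0,T];V)$, $Q\in L^2(0,T;E')$, the operator $K$ is bounded, and $R:V\to E'$ is Lipschitz with some constant $L_R$. By (A4) and Poincaré's inequality, $K$ is coercive, as required in Theorem 2.2. Finally, $b$ is convex pointwise on $\Gamma_3$, and (1) gives

$$
\|b(v_1)-b(v_2)\|_{L^2(\Gamma_3)}\le c_1\|v_1-v_2\|_V,\qquad c_1=c_0\big(1+\|\mu\|_{L^\infty(\Gamma_3)}\big). \tag{4}
$$

As in [2], a weak solution of Problem P means a solution of the following problem.

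**Problem PV.** Find $u,\sigma,\theta$ such that

$$
\sigma(t)=\mathcal A\varepsilon(\dot u(t))+\mathcal F\varepsilon(u(t))+\int_0^t\mathcal G\big(\sigma(s)-\mathcal A\varepsilon(\dot u(s)),\varepsilon(u(s))\big)\,ds-\mathcal M\theta(t), \tag{5}
$$

$$
\big(\sigma(t),\varepsilon(v-\dot u(t))\big)_{\mathcal H}+j(\dot u(t),v)-j(\dot u(t),\dot u(t))\ge(f(t),v-\dot u(t))_V\quad\forall v\in V \tag{6}
$$

for all $t\in[0,T]$, and

$$
\dot\theta+K\theta=R\dot u+Q\quad\text{in }E',\ \text{a.e. in }(0,T), \tag{7}
$$

$$
u(0)=u_0,\qquad\theta(0)=\theta_0. \tag{8}
$$

## 4 Existence and Uniqueness Result

The following is [2, Theorem 4.1], with the value of $L_0$ obtained there. This value depends only on $\Omega,\Gamma_1,\Gamma_3$ and $\mathcal A$.

**Theorem 4.1** *Let (A1)–(A5) hold, let $L_0=m_{\mathcal A}/c_0^2$, and suppose that*

$$
L_\nu\big(1+\|\mu\|_{L^\infty(\Gamma_3)}\big)<L_0. \tag{9}
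$$

*Then Problem PV has exactly one solution with*

$$
u\in C^1([0,T];V),\qquad\sigma\in C([0,T];\mathcal H_1),\qquad\theta\in\mathcal W. \tag{10}
$$

We first write Problem PV as a fixed point equation, and then estimate its two components. The unknown is the pair $\xi=(w,\eta)\in C([0,T];X)$, where $X=V\times\mathcal H$. It represents the velocity $w=\dot u$ and the non-viscous stress $\eta=\sigma-\mathcal A\varepsilon(\dot u)$.

For $w\in C([0,T];V)$, let $u_w(t)=u_0+\int_0^tw\,ds$. Let $\theta_w\in\mathcal W$ be the solution of the linear problem $\dot\theta+K\theta=Rw+Q$, $\theta(0)=\theta_0$, given by Theorem 2.2.

For a nonnegative $g\in L^2(\Gamma_3)$, the function $v\mapsto(g,b(v))_{L^2(\Gamma_3)}$ is convex and continuous. By Theorem 2.1, each $z\in V$ therefore determines a unique $y=P(g,z)\in V$ with

$$
(y-z,v-y)_V+\big(g,b(v)-b(y)\big)_{L^2(\Gamma_3)}\ge0\qquad\forall v\in V. \tag{11}
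$$

Put $Av=\varepsilon^*\mathcal A\varepsilon(v)$. Given a step $\beta>0$, define $\Lambda\xi=(N\xi,S\xi)$ by

$$
N\xi(t)=P\Big(\beta p_\nu(w_\nu(t)),\ w(t)-\beta\big[Aw(t)+\varepsilon^*\eta(t)-f(t)\big]\Big), \tag{12}
$$

$$
S\xi(t)=\mathcal F\varepsilon(u_w(t))+\int_0^t\mathcal G\big(\eta(s),\varepsilon(u_w(s))\big)\,ds-\mathcal M\theta_w(t). \tag{13}
$$

**Lemma 4.1** *For every $\beta>0$, the map $(w,\eta)\mapsto(u_w,\ \mathcal A\varepsilon(w)+\eta,\ \theta_w)$ is a bijection from the fixed points of $\Lambda$ in $C([0,T];X)$ onto the solutions of Problem PV satisfying (10).*

**Proof.** This map is a bijection from $C([0,T];X)$ onto the triples in $C^1([0,T];V)\times C([0,T];\mathcal H)\times\mathcal W$ that satisfy (7) and (8). Its inverse is $w=\dot u$, $\eta=\sigma-\mathcal A\varepsilon(\dot u)$. The equation $\eta=S\xi$ is (5). By (11), the equation $w=N\xi$ is (6) multiplied by $\beta$.

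It remains to check the regularity of the stress. In (6), take $v=\dot u(t)\pm\phi$ with $\phi\in C_c^\infty(\Omega)^d$. The boundary terms vanish, so $\operatorname{Div}\sigma=-f_0\in C([0,T];H)$. Hence $\sigma\in C([0,T];\mathcal H_1)$. $\square$

We now choose the step. Put $\alpha=c_0c_1L_\nu$, so that (9) reads $\alpha<m_{\mathcal A}$, and set

$$
\beta=\frac{m_{\mathcal A}-\alpha}{L_{\mathcal A}^2},\qquad\kappa=1-\frac{(m_{\mathcal A}-\alpha)^2}{2L_{\mathcal A}^2},\qquad\|(w,\eta)\|_X=\|w\|_V+2\beta\|\eta\|_{\mathcal H}. \tag{14}
$$

Since $m_{\mathcal A}\le L_{\mathcal A}$, we have $\frac12\le\kappa<1$. Below, $\xi_i=(w_i,\eta_i)$, $i=1,2$, are arbitrary elements of $C([0,T];X)$.

**Lemma 4.2** *The operator $N$ maps $C([0,T];X)$ into $C([0,T];V)$, and*

$$
\|N\xi_1(t)-N\xi_2(t)\|_V\le\kappa\,\|\xi_1(t)-\xi_2(t)\|_X\qquad\forall t\in[0,T].
$$

**Proof.** Let $y_i=P(g_i,z_i)$. Test the inequality (11) for $y_1$ with $y_2$, and the one for $y_2$ with $y_1$. Their sum is

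$$
\|y_1-y_2\|_V^2\le(z_1-z_2,y_1-y_2)_V+\big(g_1-g_2,b(y_2)-b(y_1)\big)_{L^2(\Gamma_3)}.
$$

By (4), it follows that

$$
\|P(g_1,z_1)-P(g_2,z_2)\|_V\le\|z_1-z_2\|_V+c_1\|g_1-g_2\|_{L^2(\Gamma_3)}. \tag{15}
$$

Both arguments of $P$ in (12) are continuous in $t$, so $N\xi$ is continuous.

Fix $t$ and omit it from the notation. The operator $A$ is Lipschitz with constant $L_{\mathcal A}$ and strongly monotone with constant $m_{\mathcal A}$. Expanding the square and using $\sqrt{1+s}\le1+s/2$ for $s\ge-1$, we get

$$
\begin{aligned}
\|w_1-w_2-\beta(Aw_1-Aw_2)\|_V&\le\big(1-2\beta m_{\mathcal A}+\beta^2L_{\mathcal A}^2\big)^{1/2}\|w_1-w_2\|_V\\
&\le\big(1-\beta m_{\mathcal A}+\tfrac12\beta^2L_{\mathcal A}^2\big)\|w_1-w_2\|_V.
\end{aligned}
$$

By (A3) and (1), we also have $c_1\|p_\nu(w_{1\nu})-p_\nu(w_{2\nu})\|_{L^2(\Gamma_3)}\le\alpha\|w_1-w_2\|_V$. Thus (15) gives

$$
\|N\xi_1-N\xi_2\|_V\le\big(1-\beta(m_{\mathcal A}-\alpha)+\tfrac12\beta^2L_{\mathcal A}^2\big)\|w_1-w_2\|_V+\beta\|\eta_1-\eta_2\|_{\mathcal H}.
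$$

By (14), the first coefficient equals $\kappa$ and the second is at most $2\beta\kappa$. $\square$

**Lemma 4.3** *The operator $S$ maps $C([0,T];X)$ into $C([0,T];\mathcal H)$. There is a constant $C_S$, independent of $\xi_1,\xi_2$ and $t$, such that*

$$
\|S\xi_1(t)-S\xi_2(t)\|_{\mathcal H}\le C_S\Big(\int_0^t\|\xi_1-\xi_2\|_X^2\,ds\Big)^{1/2}\qquad\forall t\in[0,T].
$$

**Proof.** Each term of (13) is continuous in $t$. The difference $\vartheta=\theta_{w_1}-\theta_{w_2}$ satisfies $\dot\vartheta+K\vartheta=Rw_1-Rw_2$ and $\vartheta(0)=0$. By (3) and Young's inequality,

$$
\|\vartheta(t)\|_{L^2(\Omega)}^2\le2\int_0^t\big(L_R\|w_1-w_2\|_V\|\vartheta\|_E-m_K\|\vartheta\|_E^2\big)\,ds\le\frac{L_R^2}{2m_K}\int_0^t\|w_1-w_2\|_V^2\,ds. \tag{16}
$$

On $[0,t]$ we have $\|u_{w_1}-u_{w_2}\|_V\le\int_0^t\|w_1-w_2\|_V\,ds$. Therefore

$$
\begin{aligned}
\|S\xi_1(t)-S\xi_2(t)\|_{\mathcal H}\le{}&(L_{\mathcal F}+TL_{\mathcal G})\int_0^t\|w_1-w_2\|_V\,ds+L_{\mathcal G}\int_0^t\|\eta_1-\eta_2\|_{\mathcal H}\,ds\\
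&+\|\mathcal M\|_{L^\infty(\Omega;\mathbb S^d)}\|\vartheta(t)\|_{L^2(\Omega)}.
\end{aligned}
$$

Apply the Cauchy–Schwarz inequality to the two integrals and (16) to the last term. $\square$

**Proof of Theorem 4.1.** For $\gamma>0$, the norm

$$
\|\xi\|_\gamma=\max_{t\in[0,T]}e^{-\gamma t}\|\xi(t)\|_X
$$

is equivalent to the usual norm of the Banach space $C([0,T];X)$. It satisfies

$$
\Big(\int_0^t\|\xi\|_X^2\,ds\Big)^{1/2}\le\frac{e^{\gamma t}}{\sqrt{2\gamma}}\,\|\xi\|_\gamma .
$$

By Lemmas 4.2 and 4.3, the operator $\Lambda$ maps this space into itself, and

$$
\|\Lambda\xi_1-\Lambda\xi_2\|_\gamma\le\kappa_1\|\xi_1-\xi_2\|_\gamma,\qquad\kappa_1=\kappa+\frac{2\beta C_S}{\sqrt{2\gamma}}. \tag{17}
$$

Fix $\gamma$ so large that $\kappa_1<1$. By Banach's theorem, $\Lambda$ has exactly one fixed point. By Lemma 4.1, Problem PV has exactly one solution satisfying (10). $\square$

## 5 Convergence Results

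The contraction (17) also gives [2, Theorem 5.1]. For each $\rho>0$, let $\mathcal F_\rho$ and $p_\nu^\rho$ satisfy the conditions imposed on $\mathcal F$ and $p_\nu$ in (A1), (A3) and (9), with their own Lipschitz constants. Let $(u_\rho,\sigma_\rho,\theta_\rho)$ be the solution given by Theorem 4.1 when $\mathcal F,p_\nu$ are replaced by $\mathcal F_\rho,p_\nu^\rho$.

**Theorem 5.1** *In addition to the hypotheses of Theorem 4.1, suppose that*

$$
\|\mathcal F_\rho(x,\varepsilon)-\mathcal F(x,\varepsilon)\|\le B(\rho),\qquad|p_\nu^\rho(x,r)-p_\nu(x,r)|\le G_\nu(\rho)
$$

*for all $\varepsilon\in\mathbb S^d$, $r\in\mathbb R$ and a.e. $x$ in $\Omega$ and $\Gamma_3$, respectively. Then there is a constant $C$, independent of $\rho$, such that*

$$
\|u_\rho-u\|_{C^1([0,T];V)}+\|\sigma_\rho-\sigma\|_{C([0,T];\mathcal H_1)}+\|\theta_\rho-\theta\|_{C([0,T];L^2(\Omega))}\le C\big(B(\rho)+G_\nu(\rho)\big).
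$$

*In particular, the left-hand side tends to zero if $B(\rho)\to0$ and $G_\nu(\rho)\to0$ as $\rho\to0$.*

**Proof.** Keep the constants $\beta$ and $\gamma$ of the unperturbed problem, and define $\Lambda_\rho$ by (12) and (13) with the perturbed functions. Lemma 4.1 holds for every step. The pairs $\xi$ and $\xi_\rho$ associated with the two solutions therefore satisfy $\xi=\Lambda\xi$ and $\xi_\rho=\Lambda_\rho\xi_\rho$. By (12), (13) and (15),

$$
\|\Lambda_\rho\xi_\rho-\Lambda\xi_\rho\|_\gamma\le\delta_\rho:=\beta c_1(\operatorname{meas}\Gamma_3)^{1/2}G_\nu(\rho)+2\beta(\operatorname{meas}\Omega)^{1/2}B(\rho).
$$

Then (17) gives $\|\xi_\rho-\xi\|_\gamma\le\delta_\rho+\kappa_1\|\xi_\rho-\xi\|_\gamma$, and so

$$
\max_{t\in[0,T]}\|\xi_\rho(t)-\xi(t)\|_X\le\frac{e^{\gamma T}}{1-\kappa_1}\,\delta_\rho .
$$

This bounds $\dot u_\rho-\dot u$, and hence $u_\rho-u$ by integration and $\theta_\rho-\theta$ by (16). The bound for the stress follows from $\sigma=\mathcal A\varepsilon(w)+\eta$, the Lipschitz continuity of $\mathcal A$ and the equality $\operatorname{Div}\sigma_\rho=\operatorname{Div}\sigma=-f_0$. $\square$

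## 6 Conclusion

Under the assumptions and the smallness condition of Bensebaa and Lebri, the weak form of the thermo-elasto-viscoplastic contact problem is the fixed point equation of one contraction. The smallness condition enters only through the pointwise estimate of Lemma 4.2. The elastic, viscoplastic and thermal terms are absorbed by the weighted norm, on any finite time interval. Existence, uniqueness, continuity in time and stability under uniform perturbations of $\mathcal F$ and $p_\nu$ all follow from the estimate (17).
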